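\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\I}{\mathrm{i}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\cD}{\overline{\mathbb{D}}}
\newcommand{\Or}{\mathcal{O}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\wt}[1]{\widetilde{#1}}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\av}[1]{\left\langle#1\right\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\tr}{tr}
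\DeclareMathOperator{\wind}{wind}

\title{On the global energy landscape of symmetric quantum signal processing with a Plancherel penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The symmetric phase factors of a real polynomial $f$ of degree $d$ can be found by minimizing a non-convex least squares cost. Wang, Dong and Lin proved that if $\norm{f}_\infty=\Or(d^{-1})$, then this cost is strongly convex on a small ball around a special initial guess $\Phi^0$, and gradient descent projected onto the ball converges to the maximal solution. We replace the projection by an explicit penalty, and remove both the smallness of the target and the restriction on the initial guess. The penalty depends on $f$ only through a bound $\norm{f}_\infty\le\rho<1$, and it vanishes at the maximal solution of every target obeying this bound. For every $\rho<1$ and every degree, the penalized cost $E$ has exactly one critical point on the whole open cube of phase factors, and $\norm{\nabla E}_1\ge(1-\rho)\min\{1,\sqrt{E}\}$ holds everywhere. Gradient descent therefore converges from every initial point, at a linear rate that is polynomial in $d$ and $(1-\rho)^{-1}$. We also show that no ball can play the role of the penalty, because the unpenalized cost can have non-global local minima within distance $\Or(\sqrt{\log d/d})$ of $\Phi^0$.
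\end{abstract}

\tableofcontents

\section{Introduction}

Fix $d\ge1$, and let $\mc P_d$ be the space of real polynomials of degree at most $d$ with the parity of $d$. Its dimension is $\wt d=\lceil\frac{d+1}2\rceil$. A \emph{target} is a polynomial $f\in\mc P_d$ with $\norm f_\infty:=\max_{[-1,1]}\abs f<1$. Quantum signal processing (QSP)~\cite{LC17,GSLW19} seeks phase factors $\Phi=(\phi_0,\dots,\phi_d)$ for which $f$ equals
\begin{equation}\label{eq:g}
g(x,\Phi):=\Re\,[U(x,\Phi)]_{11},\qquad
U(x,\Phi):=e^{\I\phi_0Z}\prod_{k=1}^d\left(e^{\I\arccos(x)X}e^{\I\phi_kZ}\right),
\end{equation}
where $X,Z$ are Pauli matrices. In symmetric QSP one requires $\phi_k=\phi_{d-k}$. The unknowns are then the reduced phase factors $\wt\Phi=(\phi_0,\dots,\phi_{\wt d-1})$, and all gradients below are taken in these variables. The optimization approach of~\cite{DMWL21} minimizes
\begin{equation}\label{eq:F}
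F(\Phi):=\frac1{\wt d}\sum_{j=1}^{\wt d}\abs{g(x_j,\Phi)-f(x_j)}^2,\qquad x_j=\cos\frac{(2j-1)\pi}{4\wt d},
\end{equation}
starting from $\Phi^0=(\frac\pi4,0,\dots,0,\frac\pi4)$.

Wang, Dong and Lin~\cite{WDL22} classified the global minima of $F$ and singled out one of them, the \emph{maximal solution} $\Phi^*$ (see Definition~\ref{def:max}). Their main result \cite[Theorem~6 and Corollary~7]{WDL22} assumes $\norm f_\infty\le\sqrt3/(20\pi\wt d)$. It states that $F$ is strongly convex on the ball
\begin{equation}\label{eq:ball}
\norm{\wt\Phi-\wt\Phi^0}_2\le\frac1{20\wt d},
\end{equation}
and that gradient descent projected onto this ball converges to $\Phi^*$. This result is local in two respects: the target must be close to zero, and the iterates must be close to $\Phi^0$. The purpose of this paper is to remove both restrictions at once.

\subsection{Main results}

Projecting onto \eqref{eq:ball} amounts to adding to $F$ a penalty that is zero on the ball and infinite elsewhere. We use a different penalty. Write $\Psi=(\psi_0,\dots,\psi_d):=\Phi^0-\Phi$ and let
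\[
\mc C:=\left\{\Phi\text{ symmetric}:\ \abs{\psi_k}<\tfrac\pi2\text{ for all }k\right\}.
\]
Every symmetric $\Phi$ can be moved into the closure of this cube by elementary symmetries of $g$ (Remark~\ref{re:cube}). For a function $p$ on $[-1,1]$ put $\av p:=\frac1\pi\int_0^\pi p(\cos\theta)\,\rd\theta$. Given $0<\rho<1$, let
\[
\omega_\rho(y):=\begin{cases}
-\log(1-y^2),&\abs y\le\rho,\\[2pt]
-\log(1-\rho^2)+\dfrac{2\rho}{1-\rho^2}(\abs y-\rho)+(\abs y-\rho)^2,&\abs y>\rho.
\end{cases}
\]
The \emph{Plancherel penalty} and the penalized cost are the $C^1$ functions on $\mc C$ given by
\begin{equation}\label{eq:E}
\Pi_\rho(\Phi):=S(\Phi)-\av{\omega_\rho(g(\cdot,\Phi))},\qquad E:=F+\Pi_\rho,
\qquad\text{where }S(\Phi):=-\sum_{k=0}^d\log\cos^2\psi_k .
\end{equation}
Let $\mc M_\rho\subset\mc C$ be the set of maximal solutions of all targets of norm at most $\rho$.

\begin{theorem}[Global energy landscape]\label{thm:main}
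Let $d\ge1$, $0<\rho<1$ and $\eta=1-\rho$. Let $f\in\mc P_d$ satisfy $\norm f_\infty\le\rho$.
\begin{enumerate}
\item[(1)] The penalty $\Pi_\rho$ is nonnegative and its zero set is exactly $\mc M_\rho$. This set contains every $\Phi\in\mc C$ with $\sum_{k=0}^d\abs{\sin\psi_k}\le\rho$. The only zero of $E$ is the maximal solution $\Phi^*$ of $f$.
\item[(2)] At every point of $\mc C$,
\begin{equation}\label{eq:PL}
\norm{\nabla E}_1\ \ge\ \eta\,\min\left\{1,\sqrt E\right\}.
\end{equation}
\end{enumerate}
In particular, $\Phi^*$ is the only critical point of $E$ in $\mc C$.
\end{theorem}

Thus $E$ has no other local minimum and no saddle point, and the constant in \eqref{eq:PL} is independent of the degree. By part (1), $E=F$ and $\nabla E=\nabla F$ on $\mc M_\rho$. The ball \eqref{eq:ball} satisfies $\sum_k\abs{\psi_k}\le\frac1{10}$, so it lies in $\mc M_\rho$ whenever $\rho\ge\frac1{10}$. In that case the landscape studied in~\cite{WDL22} is an unmodified piece of the landscape of $E$.

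\begin{corollary}[Convergence from every initial guess]\label{cor:gd}
Under the assumptions of Theorem~\ref{thm:main}, take any $\Phi^{(0)}\in\mc C$, and set
\[
\sigma:=\max_k\sec^2\psi_k^{(0)},\qquad \beta:=4\Big(\sigma+\frac{d+2}\eta\Big),\qquad K:=\frac{2\beta\wt d}{\eta^2}.
\]
The iterates $\wt\Phi^{(\ell+1)}=\wt\Phi^{(\ell)}-\beta^{-1}\nabla E(\Phi^{(\ell)})$ remain in $\mc C$, and $E_\ell:=E(\Phi^{(\ell)})$ satisfies
\[
F(\Phi^{(\ell)})\le E_\ell\le\exp\left(E_0-1-\ell/K\right).
\]
Once $E_\ell\le1$, we also have $\norm{\wt\Phi^{(\ell)}-\wt\Phi^*}_2\le4\eta^{-1}(\wt d\,E_\ell)^{1/2}$.
\end{corollary}

For $\Phi^{(0)}=\Phi^0$ we have $\sigma=1$ and $E_0<1$, so $F\le\epsilon$ after $\Or(d^2\eta^{-3}\log(1/\epsilon))$ steps. For a general initial guess, $E_0\le4+(d+1)\log\sigma$. The definition of $E$ contains an integral. Theorem~\ref{thm:finite} gives a version in which every gradient is a finite sum, with total cost polynomial in $d$, $\eta^{-1}$ and $\log(1/\epsilon)$.

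One might hope to avoid the penalty by enlarging the ball \eqref{eq:ball}. Our last result rules this out.

\begin{theorem}[Local minima of the unpenalized cost near $\Phi^0$]\label{thm:trap}
Let $d\ge20$ be divisible by $4$. There is a target $f$ of degree $d$ with $\norm f_\infty\le d^{-2}$ for which $F$ has a strict local minimum $\Phi^{\mathrm{loc}}\in\mc C$ satisfying
\[
F(\Phi^{\mathrm{loc}})>0,\qquad \norm{\wt\Phi^{\mathrm{loc}}-\wt\Phi^0}_2\le5\sqrt{\frac{\log d}d}.
\]
Consequently, if $10\sqrt{\log d/d}<\rho<1$, then every Euclidean ball around $\wt\Phi^0$ that contains $\mc M_\rho$ has in its interior a non-global local minimum of $F$, for some target of norm at most $\rho$.
\end{theorem}

\subsection{Background and related works}

The closest work is~\cite{WDL22}. To our knowledge, the best later guarantee for an iteration on the phase factors is due to Dong, Lin, Ni and Wang~\cite{DLNW24a}. Their fixed point iteration converges from the standard initial guess when the Chebyshev coefficients of $f$ have $\ell^1$ norm below about $0.86$. This norm can exceed $\norm f_\infty$ by a factor of order $\sqrt d$, so in terms of the maximum norm alone the guarantee covers $\norm f_\infty=\Or(d^{-1/2})$. Newton's method works well in experiments even when $\norm f_\infty$ is close to one~\cite{DLNW24b}. See~\cite{Lin25} for a survey. For circuits with general single-qubit gates, Poppel et al.~\cite{Pop26} recently related the stalling of gradient descent from random starts to the choice of spectral factor, and showed experimentally that restarting at the minimum-phase factor removes the stall. We know of no earlier convergence theorem for QSP phase factors that allows an arbitrary initial guess.

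A second line of work computes the maximal solution directly. Alexis, Mnatsakanyan and Thiele~\cite{AMT24} identified QSP with the $\mathrm{SU}(2)$ nonlinear Fourier transform~\cite{Tsai05}. This led to a stable algorithm for all $\norm f_\infty<1$ and a Lipschitz bound for the maximal solution~\cite{ALMTW26}, and to inversion in $\Or(d\log^2d)$ operations once the spectral factor is known~\cite{NSYL25}. These algorithms are much faster than the bound in Corollary~\ref{cor:gd}. They do not address the optimization landscape, which is our subject.

Several of our ingredients are known. For $\norm g_\infty\le\rho$, the penalty $\Pi_\rho$ is the gap in the nonlinear Plancherel inequality, whose equality case characterizes the maximal solution~\cite{AMT24,ALMTW26}. The same principle selects minimum energy pulses in magnetic resonance~\cite{Eps04,Mag09}. It identifies the \emph{global minimum} of $E$. What is new here is the exclusion of all \emph{other critical points}, together with the bound \eqref{eq:PL}. For this we put the Euler--Lagrange equations in Lax form, in the spirit of Moser and Veselov~\cite{MV91}. Our Lax matrix is a Cauchy transform of a family of spins, as in the Gaudin model~\cite{Gau76}, and we locate its eigenvalues by a Lyapunov inequality as in~\cite{OS62}. The passage from a gradient inequality to linear convergence goes back to Polyak~\cite{Pol63}. Local minima of $F$ were found numerically in~\cite{WDL22}. Those of Theorem~\ref{thm:trap} sit at folds of the map $\Phi\mapsto g$, a mechanism that has also been reported for other parametrized circuits \cite[Section~10.30.13]{Sen26}.

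\subsection{Discussion and open questions}

Our convergence results concern the penalized cost. The iteration of Corollary~\ref{cor:gd} coincides with gradient descent for $F$ for as long as it stays in $\mc M_\rho$, but we do not prove that it stays there when started at $\Phi^0$. Nor do we decide the question, raised in~\cite{WDL22}, of strong convexity with constants independent of $d$. We use \eqref{eq:PL} in place of convexity.

The iteration count depends on $d$, unlike the count in~\cite{WDL22} for small targets. One factor of $d$ comes from passing from the $\ell^1$ norm in \eqref{eq:PL} to the Euclidean norm, and the other from an entrywise bound on second derivatives. It would be interesting to know how far they can be reduced. All statements are in exact arithmetic, and we have not analyzed rounding errors.

\section{Preliminaries}

\subsection{Notation}

We write $\DD$ for the open unit disc and $\TT$ for the unit circle. Throughout,
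\[
x=\cos\theta,\quad z=e^{2\I\theta},\qquad
X=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad
Z=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad
J=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\quad
e_1=\begin{pmatrix}1\\0\end{pmatrix}.
\]
The bracket $\av\cdot$ is the average over $\theta\in[0,\pi]$. For a function of $z$ it is the average over $\TT$. The winding number about $0$ of a nonvanishing continuous function on $\TT$ is denoted by $\wind$. Matrix norms are operator norms.

For $p\in\mc P_d$, the polynomial $p^2$ is even and has degree less than $4\wt d$. Gauss--Chebyshev quadrature with the $2\wt d$ nodes $\pm x_j$ is therefore exact for it. Since $g(\cdot,\Phi)\in\mc P_d$, this gives
\begin{equation}\label{eq:Fint}
F(\Phi)=\av{(g-f)^2}.
\end{equation}
We use $\Psi=\Phi^0-\Phi$ as the variable in all proofs. This affects neither the norms of gradients nor the gradient descent iteration. The symbol $\partial_k$ denotes the derivative in $\psi_k$ with all $d+1$ variables treated as independent.

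\subsection{Transfer matrices}

The next two lemmas are the standard correspondence with the nonlinear Fourier transform~\cite{Tsai05,AMT24}, in our normalization. They are proved in Appendix~\ref{app:prelim}. Put
\[
R_k:=e^{\psi_kJ}=\cos\psi_k\,I+\sin\psi_k\,J,\qquad
\Lambda(z):=\begin{pmatrix}1&0\\0&z\end{pmatrix},\qquad
G(z):=R_0\Lambda R_1\Lambda\cdots\Lambda R_d .
\]
The entry $A:=G_{11}$ is a real polynomial of degree at most $d$, and $A(0)=\prod_k\cos\psi_k$. Let $V:=e^{-\I d\theta}G(z)\in\mathrm{SU}(2)$ and $\alpha:=e^{-\I d\theta}A(z)$.

\begin{lemma}\label{lem:transfer}
For every $\Psi\in\RR^{d+1}$ we have $g=-\frac12\tr(JV)$, and $g$ is unchanged when the order of the entries of $\Psi$ is reversed. If $\Psi$ is symmetric, then
\begin{equation}\label{eq:V}
V=\begin{pmatrix}\alpha&g\\-g&\overline\alpha\end{pmatrix},\qquad \abs{A(z)}^2=1-g(x)^2 .
\end{equation}
\end{lemma}

Each derivative $\partial_k$ inserts a unitary factor $J$ into $V$. Hence, for all $\Psi$,
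\begin{equation}\label{eq:derivs}
\abs{\partial_kg}\le1,\qquad\abs{\partial_j\partial_kg}\le1 .
\end{equation}

\begin{lemma}\label{lem:bijection}
The map $\Phi\mapsto(A,g)$ is a bijection from $\mc C$ onto the set of pairs in which $g\in\mc P_d$ and $A$ is a real polynomial with $\deg A\le d$, $A(0)>0$ and $\abs{A(z)}^2=1-g(x)^2$ on $\TT$.
\end{lemma}

\begin{remark}\label{re:cube}
Shifting both members of a pair $\psi_k,\psi_{d-k}$, $k\ne d/2$, by $\pi$ does not change $V$. For even $d$, replacing $\psi_{d/2}$ by $\pi-\psi_{d/2}$ and negating all other entries turns $V$ into $-ZVZ$, which does not change $g$. Together with $2\pi$-periodicity, these operations move any symmetric $\Phi$ into the closure of $\mc C$.
\end{remark}

\subsection{Maximal solution}

By the Fej\'er--Riesz theorem, for each target $f$ there is a unique polynomial $A$ with no zero in $\cD$ such that $A(0)>0$ and $\abs A^2=1-f^2$ on $\TT$. It is real and has degree at most $d$.

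\begin{definition}\label{def:max}
The maximal solution of a target $f$ is the unique $\Phi^*\in\mc C$ for which $g=f$ and $A$ has no zero in $\cD$.
\end{definition}

This agrees with the definition in~\cite{WDL22}; see \cite[Section~4.4]{ALMTW26} or Appendix~\ref{app:max}. For any $\Phi\in\mc C$ we have $S=-2\log A(0)$. Jensen's formula and \eqref{eq:V} then give the nonlinear Plancherel formula
\begin{equation}\label{eq:jensen}
S=-\av{\log(1-g^2)}+D,\qquad D:=2\sum_{r\in\DD,\ A(r)=0}\log\frac1{\abs r}\ \ge0,
\end{equation}
where zeros are counted with multiplicity.

\section{Approximate critical points}\label{sec:critical}

A critical point of $E$ satisfies equations of the form $\tan\psi_k=\av{h\,\partial_kg}$ for some function $h(x)$. In this section we study approximate solutions of these equations for a general $h$.

\begin{theorem}[A criterion for maximality]\label{thm:key}
Let $\Phi\in\mc C$, and let $h:[-1,1]\to\RR$ be Lipschitz with $h(-x)=(-1)^dh(x)$. Define
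\begin{equation}\label{eq:delta}
m_k:=\av{h\,\partial_kg},\qquad\delta_k:=\sin\psi_k-m_k\cos\psi_k,\qquad\delta:=\sum_{k=0}^d\abs{\delta_k}.
\end{equation}
\begin{enumerate}
\item[(1)] If $\delta+\norm{(1-g^2)h}_\infty<1$, then $A$ has no zero in $\cD$.
\item[(2)] If $A$ has no zero in $\cD$, then for every $p\in\mc P_d$,
\begin{equation}\label{eq:dual}
\abs{\av{\Big(\frac g{1-g^2}-h\Big)p}}\le\delta\av{\frac{\abs p}{1-g^2}}.
\end{equation}
\end{enumerate}
\end{theorem}

The constant $1$ in part (1) cannot be increased. For $d=2$, $h=0$ and $\Psi=(t,\frac\pi2-2t,t)$ we have $A(1)=0$, while $\delta\to1$ as $t\downarrow0$.

\subsection{Sketch of the proof}

\begin{enumerate}
\item On each side of each factor $R_k$ we place a traceless matrix function that is holomorphic in $\DD$. Neighboring matrices are intertwined exactly by $\Lambda$, and by $R_k$ up to an error of norm $2\abs{\delta_k}$.
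\item The hypothesis of part (1) keeps the eigenvalues of all these matrices off the imaginary axis. The eigenvector for the eigenvalue in the right half-plane can then be chosen continuously on $\cD$.
\item We carry this eigenvector through the product $G$ and find two winding numbers that do not change along the way. One vanishes at the left end and the other at the right end. Their difference is the number of zeros of $A$ in $\DD$.
\item Part (2) is one entry of the approximate intertwining relation for the whole product.
\end{enumerate}

\subsection{Lax relations}

Define the partial products $G_k^-:=R_0\Lambda\cdots R_{k-1}\Lambda$ and $G_k^+:=G_k^-R_k$, so that $G_0^-=I$ and $G_d^+=G$. They are unitary on $\TT$. On $\TT$ put
\begin{equation}\label{eq:M}
M:=h\,(VJ+gI)=\begin{pmatrix}0&h\alpha\\-h\overline\alpha&0\end{pmatrix},\qquad M_k^\pm:=(G_k^\pm)^{-1}MG_k^\pm .
\end{equation}
By the parity of $h$, the product $h\alpha$ is $\pi$-periodic in $\theta$, and it is conjugated under $\theta\mapsto-\theta$. So $M_k^\pm$ is a Lipschitz function of $z$ whose Fourier coefficients $\widehat M_k^\pm(j)$ are real matrices. They are absolutely summable. The values of $M_k^\pm$ are traceless and anti-Hermitian, with norm $\abs h\abs A$. At the two ends,
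\begin{equation}\label{eq:ends}
M_0^-=M,\qquad M_d^+=V^{-1}MV=h\,(JV+gI)=\begin{pmatrix}0&h\overline\alpha\\-h\alpha&0\end{pmatrix}.
\end{equation}
Both have zero diagonal. This is where the symmetry of $\Phi$ is used.

Since $\partial_kV=G_k^\pm J(G_k^\pm)^{-1}V$ for either sign, Lemma~\ref{lem:transfer} gives $h\,\partial_kg=-\frac12\tr(JM_k^\pm)$. The average of $M_k^\pm$ is real and antisymmetric, hence a multiple of $J$. Therefore
\begin{equation}\label{eq:mean}
\av{M_k^\pm}=m_kJ,\qquad \abs{m_k}\le\norm{h\sqrt{1-g^2}}_\infty .
\end{equation}
The \emph{Lax matrices} are
\begin{equation}\label{eq:L}
L_k^\pm(z):=Z\pm m_kX+m_kJ+2\sum_{j\ge1}\widehat M_k^\pm(j)z^j .
\end{equation}
They are traceless, holomorphic in $\DD$ and continuous on $\cD$. On $\TT$, the anti-Hermitian part of $L_k^\pm$ is $M_k^\pm$, because $\widehat M_k^\pm(-j)=-\widehat M_k^\pm(j)^\dagger$. At the origin,
\begin{equation}\label{eq:L0}
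L_k^-(0)=\begin{pmatrix}1&0\\-2m_k&-1\end{pmatrix},\qquad
L_k^+(0)=\begin{pmatrix}1&2m_k\\0&-1\end{pmatrix}.
\end{equation}
By \eqref{eq:ends}, the diagonals of $L_0^-$ and $L_d^+$ are identically $(1,-1)$.

\begin{lemma}[Lax relations]\label{lem:lax}
On $\cD$ we have
\begin{equation}\label{eq:lax}
L_k^-R_k-R_kL_k^+=2\delta_kX\quad(0\le k\le d),\qquad
L_k^+\Lambda=\Lambda L_{k+1}^-\quad(0\le k<d).
\end{equation}
\end{lemma}

\begin{proof}
The matrix $R_k$ is constant, commutes with $J$, and satisfies $M_k^-R_k=R_kM_k^+$. So only the first two terms of \eqref{eq:L} contribute to the first relation. Using $ZJ-JZ=2X$ and $XJ+JX=0$, we get
\[
(Z-m_kX)R_k-R_k(Z+m_kX)=2\sin\psi_k\,X-2m_k\cos\psi_k\,X=2\delta_kX .
\]

For the second relation, write $L_k^+=(l_{ij})$. Then
\[
\Lambda^{-1}L_k^+\Lambda=\begin{pmatrix}l_{11}&zl_{12}\\z^{-1}l_{21}&l_{22}\end{pmatrix}
\]
is holomorphic in $\DD$ because $l_{21}(0)=0$. Its anti-Hermitian part on $\TT$ is $\Lambda^{-1}M_k^+\Lambda=M_{k+1}^-$. Thus $\Lambda^{-1}L_k^+\Lambda-L_{k+1}^-$ is holomorphic in $\DD$ and Hermitian on $\TT$, so it is a constant Hermitian matrix. This matrix is traceless, and its first row vanishes by \eqref{eq:L0}. Hence it is zero.
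\end{proof}

For $z\in\TT$ let $\wt L_k^\pm:=G_k^\pm L_k^\pm(G_k^\pm)^{-1}$. All of these matrices have anti-Hermitian part $M$, and Lemma~\ref{lem:lax} gives
\begin{equation}\label{eq:path}
\norm{\wt L_k^--\wt L_k^+}=2\abs{\delta_k},\qquad\wt L_k^+=\wt L_{k+1}^- .
\end{equation}
So for each $z\in\TT$ they are the vertices of a polygonal path of length $2\delta$ from $L_0^-$ to $GL_d^+G^{-1}$.

\subsection{Proof of Theorem~\ref{thm:key}}

\begin{proof}[Proof of part (1)]
For $0\le k\le d$ and $s\in[0,1]$ put
\[
L_{k,s}:=(1-s)L_k^-+sR_kL_k^+R_k^{-1}\quad\text{on }\cD .
\]
On $\TT$, the matrix $\wt L_{k,s}:=G_k^-L_{k,s}(G_k^-)^{-1}=(1-s)\wt L_k^-+s\wt L_k^+$ lies on the path \eqref{eq:path}.

\medskip\noindent\emph{Step 1: a Lyapunov inequality on the circle.}
For $z\in\TT$ define
\[
u:=e_1,\qquad v:=Ge_1,\qquad H:=uu^\dagger+vv^\dagger-I .
\]
The vectors $u,v$ have unit length and $u^\dagger v=A$. The matrix $H$ is Hermitian and traceless, and $\tr H^2=2\abs A^2$. Hence
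\begin{equation}\label{eq:H2}
H^2=\abs A^2I .
\end{equation}
At the two ends of the path we have $u^\dagger L_0^-u=1$ and $v^\dagger GL_d^+G^{-1}v=1$. The distances from $\wt L_{k,s}$ to the two ends add up to at most $2\delta$. Writing $\wt L_{k,s}=N+M$ with $N$ Hermitian and traceless, we obtain
\[
\tr(HN)=u^\dagger Nu+v^\dagger Nv\ge2-2\delta .
\]
Traceless $2\times2$ matrices satisfy $HN+NH=\tr(HN)I$. Also $\norm{HM}\le\abs h\abs A^2=\abs h(1-g^2)$. Therefore, for every nonzero $w\in\CC^2$,
\begin{equation}\label{eq:lyap}
\Re\big(w^\dagger H\wt L_{k,s}w\big)\ge\big(1-\delta-\abs h(1-g^2)\big)\norm w_2^2>0 .
\end{equation}
In particular $H\ne0$, so $A$ has no zero on $\TT$. If $\wt L_{k,s}w=\lambda w$, then \eqref{eq:lyap} reads
\begin{equation}\label{eq:cone}
(\Re\lambda)\,w^\dagger Hw>0 .
\end{equation}

\medskip\noindent\emph{Step 2: eigenvectors on the disc.}
The eigenvalues of $L_{k,s}$ are the two square roots of $q:=-\det L_{k,s}$. By \eqref{eq:cone}, $q$ avoids $(-\infty,0]$ on $\TT$. For each $c\ge0$, the function $q+c$ then avoids $(-\infty,0]$ on $\TT$ too, so it has winding number zero and no zero in $\DD$. Thus $q$ avoids $(-\infty,0]$ on all of $\cD$.

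The principal square root $\lambda=\sqrt q$ is therefore a simple eigenvalue with $\Re\lambda>0$, and it depends continuously on $(s,z)\in[0,1]\times\cD$. Its eigenspaces form a complex line bundle over a compact contractible set. Such a bundle is trivial, so we can choose a continuous, nowhere vanishing eigenvector $\xi_{k,s}(z)$.

On $\TT$ let $w_{k,s}:=G_k^-\xi_{k,s}$. This is an eigenvector of $\wt L_{k,s}$ for $\lambda$, so \eqref{eq:cone} gives
\[
\abs{u^\dagger w_{k,s}}^2+\abs{v^\dagger w_{k,s}}^2>\norm{w_{k,s}}_2^2 .
\]
Neither term on the left exceeds $\norm{w_{k,s}}_2^2$, so neither vanishes. We may thus define
\[
\nu_u:=\wind(u^\dagger w_{k,s}),\qquad\nu_v:=\wind(v^\dagger w_{k,s}).
\]
For fixed $k,s$, two choices of $\xi_{k,s}$ differ by a continuous nonvanishing scalar function on $\cD$, which has winding number zero. So $\nu_u,\nu_v$ do not depend on this choice. By continuity they do not depend on $s$.

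\medskip\noindent\emph{Step 3: the winding numbers do not depend on $k$.}
Let $k<d$ and $\xi:=R_k\Lambda\xi_{k+1,0}$. The second relation in \eqref{eq:lax} shows that $L_{k,1}\xi=\lambda\xi$, where $\lambda$ is the eigenvalue of $L_{k+1,0}$ with positive real part. Clearly $\xi(z)\ne0$ for $z\ne0$. At $z=0$, formula \eqref{eq:L0} shows that $\xi_{k+1,0}(0)$ is a nonzero multiple of $(1,-m_{k+1})^\top$, which is not in the kernel of $\Lambda(0)$. So $\xi$ is a valid choice of $\xi_{k,1}$. With this choice $w_{k,1}=G_k^-R_k\Lambda\xi_{k+1,0}=w_{k+1,0}$, which proves the claim.

\medskip\noindent\emph{Step 4: both winding numbers vanish.}
If $L$ is traceless with eigenvalues $\pm\lambda$, then $L(L+\lambda I)e_1=\lambda(L+\lambda I)e_1$. For $L=L_0^-$ and for $L=L_d^+$, the first entry of $(L+\lambda I)e_1$ is $1+\lambda$, which has positive real part on $\cD$. We may therefore take
\[
\xi_{0,0}=(L_0^-+\lambda I)e_1,\qquad\xi_{d,1}=R_d(L_d^++\lambda I)e_1,
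\]
each with its own eigenvalue $\lambda$. Then $u^\dagger w_{0,0}$ and $v^\dagger w_{d,1}$ both have the form $1+\lambda$. Hence $\nu_u=\nu_v=0$.

\medskip\noindent\emph{Step 5: counting the zeros of $A$.}
Let $w=w_{0,0}$. Squaring $uu^\dagger+vv^\dagger=H+I$ and using \eqref{eq:H2} gives $uu^\dagger vv^\dagger+vv^\dagger uu^\dagger=H+\abs A^2I$. Consequently, on $\TT$,
\[
2\Re\Big(\overline{u^\dagger w}\;A\;v^\dagger w\Big)=w^\dagger Hw+\abs A^2\norm w_2^2>0 .
\]
The product in parentheses thus has winding number zero, that is, $\wind A=\nu_u-\nu_v=0$. By the argument principle, $A$ has no zero in $\DD$.
\end{proof}

\begin{proof}[Proof of part (2)]
Let $a:=(L_0^-)_{12}$ and $b:=(L_d^+)_{21}$. Both vanish at $z=0$ by \eqref{eq:L0}. The anti-Hermitian part of $L_d^+$ is given by \eqref{eq:ends}, so $(L_d^+)_{12}=\overline b+2h\overline\alpha$ on $\TT$. By \eqref{eq:path}, the matrix $\mc E:=L_0^-V-VL_d^+$ has norm at most $2\delta$. By \eqref{eq:V}, its upper right entry is
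\[
\mc E_{12}=2g+a\overline\alpha-\alpha\overline b-2h\abs\alpha^2 .
\]
Dividing by $2\abs\alpha^2=2(1-g^2)$, we get
\[
\frac g{1-g^2}-h=\frac{\mc E_{12}}{2(1-g^2)}-\frac a{2\alpha}+\overline{\Big(\frac b{2\alpha}\Big)} .
\]
For $p\in\mc P_d$, the function $e^{\I d\theta}p(\cos\theta)$ is a polynomial in $z$. Hence $pa/\alpha=(e^{\I d\theta}p)\,a/A$ is holomorphic in $\DD$, continuous on $\cD$ and zero at the origin. Its average vanishes, and so does that of $pb/\alpha$. Multiplying the last display by the real function $p$ and averaging proves \eqref{eq:dual}.
\end{proof}

\section{Global gradient inequality}

\subsection{A class of cost functions}

We prove \eqref{eq:PL} for a class of costs that contains $E$ and is used again in Section~\ref{sec:finite}. Fix a target $f$. For a continuous function $\Gamma$ on $[-1,1]^2$ define
\begin{equation}\label{eq:EG}
E_\Gamma:=S+\av{\log(1-f^2)-2\int_f^g\Gamma(x,y)\,\rd y},\qquad
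\kappa(x,y):=\frac y{1-y^2}-\Gamma(x,y).
\end{equation}

\begin{definition}\label{def:adm}
Let $0<\gamma<1$. We call $\Gamma$ a multiplier for $f$ with margin $\gamma$ if the following hold.
\begin{enumerate}
\item[(a)] $\Gamma$ is Lipschitz, nondecreasing in $y$, and $\Gamma(-x,(-1)^dy)=(-1)^d\,\Gamma(x,y)$.
\item[(b)] $(1-y^2)\abs\Gamma\le1-\gamma$ and $1+\abs\Gamma\le1/\gamma$.
\item[(c)] $\kappa(x,f(x))=0$, and $\kappa(x,y)-y$ is nondecreasing in $y\in(-1,1)$.
\end{enumerate}
\end{definition}

Suppose that (a) holds. At $\Phi\in\mc C$, the function $h(x):=\Gamma(x,g(x,\Phi))$ satisfies the assumptions of Theorem~\ref{thm:key}, and $\partial_kE_\Gamma=2(\tan\psi_k-m_k)$. The reversal invariance in Lemma~\ref{lem:transfer} gives $m_k=m_{d-k}$. So the gradient in the reduced variables is
\begin{equation}\label{eq:grad}
(\nabla E_\Gamma)_k=2c_k(\tan\psi_k-m_k),\qquad0\le k<\wt d,
\end{equation}
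where $c_k=1$ if $k=d/2$ and $c_k=2$ otherwise. In particular,
\begin{equation}\label{eq:graddelta}
\norm{\nabla E_\Gamma}_1=2\sum_{k=0}^d\abs{\tan\psi_k-m_k}\ge2\delta .
\end{equation}

\begin{theorem}\label{thm:general}
If $\Gamma$ is a multiplier for $f$ with margin $\gamma$, then everywhere on $\mc C$,
\[
E_\Gamma\ge F,\qquad\norm{\nabla E_\Gamma}_1\ge\gamma\min\big\{1,\sqrt{E_\Gamma}\big\}.
\]
\end{theorem}

\begin{proof}
By (c), the function $\kappa_0(x,y):=\kappa(x,y)-(y-f(x))$ is nondecreasing in $y$ and vanishes at $y=f(x)$. By \eqref{eq:jensen} and \eqref{eq:Fint},
\begin{equation}\label{eq:split}
E_\Gamma=D+2\av{\int_f^g\kappa\,\rd y}=D+F+2\av{\int_f^g\kappa_0\,\rd y}\ge F .
\end{equation}

If $\delta\ge\gamma$, the gradient bound follows from \eqref{eq:graddelta}. Assume $\delta<\gamma$. By (b) and Theorem~\ref{thm:key}(1), $A$ has no zero in $\cD$. Hence $D=0$ and $\norm g_\infty<1$. If $F=0$, then $E_\Gamma=0$ by \eqref{eq:split} and there is nothing to prove. So assume $F>0$.

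From now on evaluate $\kappa$ at $y=g(x)$. It has the sign of $g-f$. Put
\[
W:=\av{\kappa\,(g-f)}=\av{\abs\kappa\abs{g-f}} .
\]
Monotonicity gives $\int_f^g\kappa_0\,\rd y\le(g-f)\kappa_0(x,g)$. So \eqref{eq:split} yields $E_\Gamma\le F+2(W-F)$, that is,
\begin{equation}\label{eq:Wlow}
W\ge\tfrac12(E_\Gamma+F)\ge\sqrt{E_\Gamma F}.
\end{equation}
On the other hand, (b) gives
\[
\frac1{1-g^2}=1+g\,(\kappa+h)\le\frac1\gamma+\abs\kappa .
\]
We apply Theorem~\ref{thm:key}(2) with $p=g-f$, and then the Cauchy--Schwarz inequality:
\[
W\le\delta\av{\frac{\abs{g-f}}{1-g^2}}\le\delta\Big(\frac{\sqrt F}\gamma+W\Big).
\]
Together with \eqref{eq:Wlow}, this gives $(1-\delta)\gamma\sqrt{E_\Gamma}\le\delta$. Therefore
\[
\norm{\nabla E_\Gamma}_1\ge2\delta\ge\frac{2\gamma\sqrt{E_\Gamma}}{1+\gamma\sqrt{E_\Gamma}}\ge\gamma\min\big\{1,\sqrt{E_\Gamma}\big\}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

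\begin{proof}
Let $y_\rho:=\max\{-\rho,\min\{y,\rho\}\}$ and $\chi(y):=y_\rho^3/(1-y_\rho^2)$. Differentiating the definition of $\omega_\rho$ gives $\omega_\rho'(y)=2y+2\chi(y)$.

(1) The even function $-\log(1-y^2)-\omega_\rho(y)$ vanishes for $\abs y\le\rho$. For $\rho<y<1$ its derivative is $2y^3/(1-y^2)-2\chi(y)>0$, so it is positive for $\abs y>\rho$. By \eqref{eq:jensen},
\[
\Pi_\rho=D+\av{-\log(1-g^2)-\omega_\rho(g)}\ge0 .
\]
Equality holds exactly when $\norm g_\infty\le\rho$ and $A$ has no zero in $\DD$. Since $\norm g_\infty\le\rho$ also excludes zeros on $\TT$, the zero set is $\mc M_\rho$. It follows that $E=0$ exactly at $\Phi^*$.

Suppose that $\sum_k\abs{\sin\psi_k}\le\rho$. Use Section~\ref{sec:critical} with $h=0$, so that $\delta\le\rho$ and $L_k^\pm=Z$. Theorem~\ref{thm:key}(1) shows that $A$ has no zero in $\cD$. By \eqref{eq:path}, $2\abs g=\norm{ZV-VZ}\le2\rho$. Hence $\Phi\in\mc M_\rho$.

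(2) Take
\begin{equation}\label{eq:Gamma}
\Gamma(x,y):=f(x)+\chi(y).
\end{equation}
The function $y\mapsto(y-f)^2-\omega_\rho(y)$ has derivative $-2\Gamma$ and equals $\log(1-f^2)$ at $y=f$. Therefore $E=E_\Gamma$. Condition (a) holds because $\chi$ is odd, Lipschitz and nondecreasing. For (b) with $\gamma=\eta$, note that
\[
(1-y^2)\abs\Gamma\le(1-y_\rho^2)\rho+y_\rho^2\abs{y_\rho}\le\rho,\qquad
1+\abs\Gamma\le1+\frac\rho{1-\rho^2}\le\frac1{1-\rho}.
\]
Finally, $\kappa=y-f+\big(y^3/(1-y^2)-\chi(y)\big)$. The term in parentheses is nondecreasing and vanishes on $[-\rho,\rho]$, which gives (c). Theorem~\ref{thm:general} now yields \eqref{eq:PL}.
\end{proof}

\section{Gradient descent for symmetric phase factors}

\subsection{Proof of Corollary~\ref{cor:gd}}

The second derivatives of $S$ are unbounded near the faces of $\mc C$. We first show that the iterates stay away from these faces.

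\begin{lemma}\label{lem:descent}
Let $\Gamma$ satisfy (a) and (b) of Definition~\ref{def:adm}. Let $\Phi^{(0)}\in\mc C$, $\sigma=\max_k\sec^2\psi_k^{(0)}$ and $\beta=4(\sigma+(d+2)/\gamma)$. Then gradient descent for $E_\Gamma$ with step size $1/\beta$ stays in a compact subset of $\mc C$, and
\begin{equation}\label{eq:descent}
E_\Gamma(\Phi^{(\ell+1)})\le E_\Gamma(\Phi^{(\ell)})-\frac1{2\beta}\norm{\nabla E_\Gamma(\Phi^{(\ell)})}_2^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $T:=\max\{\sigma-1,1/\gamma\}^{1/2}$, so that $1+T^2\le\sigma+1/\gamma$. The box $\mc B:=\{\Phi\in\mc C:\abs{\tan\psi_k}\le T\text{ for all }k\}$ contains $\Phi^{(0)}$. By (b), $(1-y^2)\Gamma^2\le1/\gamma$, so \eqref{eq:mean} gives $\abs{m_k}\le T$ everywhere on $\mc C$.

By \eqref{eq:grad}, a gradient step applies to $\psi_k$ the map $t\mapsto t-2c_k\beta^{-1}(\tan t-m_k)$, with $m_k$ frozen at its current value. This map is nondecreasing on $[-\arctan T,\arctan T]$ because $\beta\ge4(1+T^2)$. It moves neither endpoint outward because $\abs{m_k}\le T$. So the iterates stay in $\mc B$.

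Let $\Psi$ and $\Psi+\Delta$ correspond to two points of $\mc B$, with polynomials $g$ and $g_+$. Since $\Gamma$ is nondecreasing in $y$, we have $\int_g^{g_+}\Gamma\,\rd y\ge h\,(g_+-g)$. By \eqref{eq:derivs},
\[
\Big|g_+-g-\sum_k\Delta_k\partial_kg\Big|\le\frac12\norm\Delta_1^2\le\frac{d+1}2\norm\Delta_2^2 .
\]
Moreover $\abs h\le1/\gamma$, and $\partial_k^2S=2\sec^2\psi_k\le2(1+T^2)$ on $\mc B$. Denoting the reduced displacement by $\wt\Delta$, we obtain
\[
E_\Gamma(\Psi+\Delta)-E_\Gamma(\Psi)-\nabla E_\Gamma\cdot\wt\Delta
\le\Big(1+T^2+\frac{d+1}\gamma\Big)\norm\Delta_2^2\le\frac\beta2\norm{\wt\Delta}_2^2 .
\]
The choice $\wt\Delta=-\beta^{-1}\nabla E_\Gamma$ gives \eqref{eq:descent}.
\end{proof}

\begin{lemma}\label{lem:seq}
Let $K>0$ and $t_0,\dots,t_\ell\ge0$. If $t_{j+1}\le t_j-\min\{1,t_j\}/K$ for all $j<\ell$, then $t_\ell\le\exp(t_0-1-\ell/K)$.
\end{lemma}

\begin{proof}
We may assume $t_\ell>0$. Let $\varphi(t)=\log t$ for $t\le1$ and $\varphi(t)=t-1$ for $t\ge1$. This function is concave with derivative $1/\min\{1,t\}$, so $\varphi(t_{j+1})\le\varphi(t_j)-1/K$. Now use $\log t\le\varphi(t)\le t-1$.
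\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gd}]
By \eqref{eq:PL}, $\norm{\nabla E}_2^2\ge\eta^2\min\{1,E\}/\wt d$. Lemma~\ref{lem:descent}, applied to \eqref{eq:Gamma} with $\gamma=\eta$, gives $E_{j+1}\le E_j-\min\{1,E_j\}/K$. The bound on $E_\ell$ follows from Lemma~\ref{lem:seq}. The iterates lie in a compact subset of $\mc C$ and $E$ has only one zero, so they converge to $\Phi^*$. If $0<E_j\le1$, then by \eqref{eq:descent} the length of the $j$-th step is
\[
\frac{\norm{\nabla E(\Phi^{(j)})}_2}\beta\le\frac{2(E_j-E_{j+1})}{\norm{\nabla E(\Phi^{(j)})}_2}
\le\frac{2\wt d^{1/2}}\eta\,\frac{E_j-E_{j+1}}{\sqrt{E_j}}
\le\frac{4\wt d^{1/2}}\eta\Big(\sqrt{E_j}-\sqrt{E_{j+1}}\Big).
\]
If $E_j=0$, the iteration has stopped at $\Phi^*$. Summing over $j\ge\ell$ proves the distance bound.
\end{proof}

\subsection{An algorithm with finite quadrature}\label{sec:finite}

To avoid the integral of $\omega_\rho(g)$, we truncate the Taylor series of $-\log(1-y^2)$ and set
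\begin{equation}\label{eq:En}
\widehat E_n:=F+S-\sum_{j=1}^n\frac1j\av{g^{2j}} .
\end{equation}
By \eqref{eq:jensen}, $\widehat E_n\ge F$. All integrands in $\widehat E_n$ and its gradient are polynomials of degree at most $2nd$, so Gauss--Chebyshev quadrature with $nd+1$ nodes is exact. At one node, all the derivatives $\partial_kg$ are obtained from the partial products $G_k^\pm$ in $\Or(d)$ operations, and the truncated series is evaluated in $\Or(n)$. One gradient thus costs $\Or(nd(n+d))$ arithmetic operations and evaluations of trigonometric functions.

\begin{algorithm}[htbp]
\caption{Penalized gradient descent for symmetric phase factors}\label{alg:gd}
\begin{algorithmic}
\STATE \textbf{Input:} $f\in\mc P_d$ with $\norm f_\infty\le\rho=1-\eta<1$, any $\Phi\in\mc C$, and a tolerance $0<\epsilon\le\frac12$.
\STATE \textbf{Output:} symmetric phase factors with $F(\Phi)\le\epsilon$.
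\STATE Let $n$ be the least integer with $n\ge1/\eta$ and $8n(d+1)\rho^{2n}\le\eta\epsilon$.
\STATE Set $\sigma=\max_k\sec^2\psi_k$ and $\beta=4(\sigma+2n(d+2))$.
\WHILE{$F(\Phi)>\epsilon$}
\STATE $\wt\Phi\leftarrow\wt\Phi-\beta^{-1}\nabla\widehat E_n(\Phi)$
\ENDWHILE
\RETURN $\Phi$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:finite}
In Algorithm~\ref{alg:gd} we have $n=\Or(\eta^{-1}\log(d/(\eta\epsilon)))$. From any $\Phi^{(0)}\in\mc C$, the algorithm stops after at most
\[
\Big\lceil64\,\beta\,\wt d\,n^2\big(\widehat E_n(\Phi^{(0)})+\log(1/\epsilon)\big)\Big\rceil
\]
steps. From $\Phi^0$ this is $\Or(d^2n^3\log(1/\epsilon))$.
\end{theorem}

\begin{proof}
The bound on $n$ follows from $\rho^{2n}\le e^{-2n\eta}$. Put $\gamma:=1/(2n)\le\eta/2$ and
\[
\tau(x):=\frac{f(x)^{2n+1}}{1-f(x)^2},\qquad
\widehat\Gamma(x,y):=f(x)+\sum_{j=2}^ny^{2j-1},\qquad\Gamma:=\widehat\Gamma+\tau .
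\]
By the choice of $n$,
\begin{equation}\label{eq:tau}
\norm\tau_\infty\le\frac{\rho^{2n}}\eta\le\frac\epsilon{8n(d+1)}\le\frac\eta2 .
\end{equation}

Both $\widehat\Gamma$ and $\Gamma$ satisfy (a). Next we check (b). By \eqref{eq:tau}, $\abs f+\abs\tau\le1-\gamma$. For $t\in[0,1]$ we have $t-t^{2n-1}\le1-\gamma$. This is clear if $t\le1-\gamma$, and otherwise $t-t^{2n-1}\le(2n-2)(1-t)\le(2n-2)\gamma$. Hence, with $t=\abs y$,
\[
(1-y^2)\abs\Gamma\le(1-t^2)(1-\gamma)+t^2(t-t^{2n-1})\le1-\gamma,\qquad1+\abs\Gamma\le n+1\le1/\gamma .
\]
The same estimates hold for $\widehat\Gamma$. For $\Gamma$ we have $\kappa=y-f+y^{2n+1}/(1-y^2)-\tau$, so (c) holds as well. Thus Theorem~\ref{thm:general} applies to $E_\Gamma$. Lemma~\ref{lem:descent} applies to $\widehat E_n$, which differs from $E_{\widehat\Gamma}$ by a constant.

Comparing \eqref{eq:En} with \eqref{eq:EG}, we find
\[
\widehat E_n=E_\Gamma+2\av{\tau(g-f)}+\sum_{j>n}\frac1j\av{f^{2j}} .
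\]
The last sum is at most $\norm\tau_\infty$. By \eqref{eq:tau} and \eqref{eq:derivs},
\[
\widehat E_n\le E_\Gamma+5\norm\tau_\infty\le E_\Gamma+\epsilon,\qquad
\norm{\nabla\widehat E_n-\nabla E_\Gamma}_1\le2(d+1)\norm\tau_\infty\le\frac{\gamma\epsilon}2 .
\]
While the loop runs, $E_\Gamma\ge F>\epsilon$. Then $\widehat E_n\le2E_\Gamma$ and $\epsilon\le\min\{1,\sqrt{E_\Gamma}\}$, so
\[
\norm{\nabla\widehat E_n}_1^2\ge\frac{\gamma^2}4\min\{1,E_\Gamma\}\ge\frac{\gamma^2}8\min\{1,\widehat E_n\}.
\]
By \eqref{eq:descent}, the values of $\widehat E_n$ satisfy the hypothesis of Lemma~\ref{lem:seq} with $K=16\beta\wt d/\gamma^2=64\beta\wt dn^2$. Since $F\le\widehat E_n$, the loop ends within the stated number of steps. At $\Phi^0$ we have $\sigma=1$ and $\widehat E_n=\av{f^2}<1$.
\end{proof}

\section{Existence of local minima without the penalty}

A simple real zero of a real polynomial cannot leave the real axis under a small real perturbation. We use this fact to place a one-sided constraint on $g$, and then put the target on the forbidden side. Below, $T_j$ is the Chebyshev polynomial of the first kind and $\norm p_T:=\av{p^2}^{1/2}$.

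\begin{proof}[Proof of Theorem~\ref{thm:trap}]
\emph{The phase factors.} Let $a:=1/(4d^2)$ and
\[
g_0:=1-(1-aT_{d/2})^2 .
\]
Since $d/2$ is even, $g_0\in\mc P_d$. It has degree $d$, and $\norm{g_0}_\infty\le3a$. Put
\[
\vartheta_0:=\frac2d\operatorname{arccosh}\frac1a,\qquad x_0:=\cosh\vartheta_0,\qquad r:=e^{-2\vartheta_0}.
\]
Then $1-g_0$ has a zero of order exactly two at $x_0$. Continuing \eqref{eq:V} analytically to $\theta=\I\vartheta$ gives, for every $\Phi\in\mc C$,
\begin{equation}\label{eq:cont}
A(e^{-2\vartheta})A(e^{2\vartheta})=1-g(\cosh\vartheta)^2 .
\end{equation}
Let $A_0$ be the polynomial $A$ of the maximal solution of $g_0$. It does not vanish at $r$, so by \eqref{eq:cont} it vanishes at $1/r$. Therefore
\[
A_1(z):=A_0(z)\,\frac{r-z}{1-rz}
\]
is a real polynomial of degree at most $d$, with $A_1(0)>0$ and $\abs{A_1}=\abs{A_0}$ on $\TT$. Its only zero in $\DD$ is the simple zero $r$. Let $\Phi^{\mathrm{loc}}\in\mc C$ correspond to $(A_1,g_0)$ under Lemma~\ref{lem:bijection}. Since $\psi^2\le-\log\cos^2\psi$, formula \eqref{eq:jensen} gives
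\[
\norm{\wt\Phi^{\mathrm{loc}}-\wt\Phi^0}_2^2\le S(\Phi^{\mathrm{loc}})=-\av{\log(1-g_0^2)}+4\vartheta_0
\le18a^2+\frac8d\log(8d^2)\le\frac{25\log d}d .
\]

\emph{The constraint.} Choose a compact interval $\mc I\subset(1,\infty)$ with $x_0$ in its interior, and a constant $c>0$, such that $g_0>0$ and $1-g_0(x)\ge c(x-x_0)^2$ on $\mc I$. Choose $C>0$ with $\max_{\mc I}\abs{p'}\le C\norm p_T$ for all $p\in\mc P_d$.

Let $\Phi$ be sufficiently close to $\Phi^{\mathrm{loc}}$, and put $p:=g(\cdot,\Phi)-g_0$. Then $g>0$ on $\mc I$. Also $A$ has a real zero close to $r$, because $A_1$ changes sign at $r$. By \eqref{eq:cont}, $g(t)=1$ for some $t\in\mc I$. Thus $p(t)\ge c(t-x_0)^2$, and
\begin{equation}\label{eq:onesided}
p(x_0)\ge c(t-x_0)^2-C\norm p_T\abs{t-x_0}\ge-\frac{C^2}{4c}\norm p_T^2 .
\end{equation}

\emph{The target.} Let $q\in\mc P_d$ represent evaluation at $x_0$, so that $\av{qp}=p(x_0)$ for all $p\in\mc P_d$. Then $q\ne0$. Set $f:=g_0-sq$, where $0<s\le c/C^2$ is small enough that $\deg f=d$ and $\norm f_\infty\le4a=d^{-2}$. We have $F(\Phi^{\mathrm{loc}})=s^2\norm q_T^2>0$. For $\Phi$ near $\Phi^{\mathrm{loc}}$, \eqref{eq:onesided} gives
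\[
F(\Phi)-F(\Phi^{\mathrm{loc}})=\norm p_T^2+2s\,p(x_0)\ge\tfrac12\norm p_T^2 .
\]
Only finitely many polynomials $A$ can be paired with $g_0$ in Lemma~\ref{lem:bijection}, since their zeros lie among those of $A_0(z)A_0(1/z)$. So $p\ne0$ in a punctured neighborhood of $\Phi^{\mathrm{loc}}$, and the local minimum is strict.

\emph{The last assertion.} For $\Psi=(\psi,0,\dots,0,\psi)$ one finds $A=\cos^2\psi-z^d\sin^2\psi$ and $g=\sin(2\psi)T_d$. The maximal solution of $\rho T_d$ therefore has this form with $\psi=\frac12\arcsin\rho\ge\rho/2$. A ball around $\wt\Phi^0$ that contains $\mc M_\rho$ thus has radius at least $\rho/2>5\sqrt{\log d/d}$. Its interior contains $\wt\Phi^{\mathrm{loc}}$, and $\norm f_\infty\le d^{-2}\le\rho$.
\end{proof}

\appendix

\section{Proofs of Lemmas~\ref{lem:transfer} and~\ref{lem:bijection}}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
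All the identities are analytic in $\theta$, so we may take $\theta\in[0,\pi]$. Let
\[
U':=e^{-\I\pi Z/4}\,U(x,\Phi)\,e^{-\I\pi Z/4}=e^{-\I\psi_0Z}\prod_{k=1}^d\big(e^{\I\theta X}e^{-\I\psi_kZ}\big).
\]
Since $U\in\mathrm{SU}(2)$, we have $g=\frac12\tr U=\frac12\tr(\I ZU')$. Any two pairs of anticommuting Hermitian involutions on $\CC^2$ are unitarily equivalent. So there is a unitary conjugation sending $X$ to $-Z$ and $Z$ to $\I J$. It sends $e^{-\I\psi_kZ}$ to $R_k$ and $e^{\I\theta X}$ to $e^{-\I\theta}\Lambda(z)$, hence $U'$ to $V$. This gives $g=-\frac12\tr(JV)=\Re V_{12}$.

We have $ZR_k^\top Z=R_k$ and $Z\Lambda^\top Z=\Lambda$. Reversing $\Psi$ therefore replaces $V$ by $ZV^\top Z$. As $V\in\mathrm{SU}(2)$, this keeps $V_{11}$ and conjugates $V_{12}$. So $g$ is invariant under reversal. If $\Psi$ is symmetric, then $V_{12}$ is real, which gives \eqref{eq:V}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bijection}]
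Let $A,B$ be real polynomials of degree at most $d$ with $A(0)>0$ and $\abs A^2+\abs B^2=1$ on $\TT$. We claim that $(A,B)$ is the first row of $G$ for exactly one $\Psi\in(-\frac\pi2,\frac\pi2)^{d+1}$. This is clear for $d=0$. For $d\ge1$, the row $(A,B)R_d^{-1}$ must have the form $(A_-,zB_-)$ with polynomials $A_-,B_-$. This holds exactly when $\tan\psi_d=B(0)/A(0)$. In that case $A_-(0)=A(0)/\cos\psi_d>0$ and $\deg B_-\le d-1$. The coefficient of $z^d$ in
\[
A_-(z)A_-(1/z)+B_-(z)B_-(1/z)=1
\]
then shows that $\deg A_-\le d-1$. The claim follows by induction.

Given $(A,g)$ as in the lemma, apply the claim with $B(z):=e^{\I d\theta}g(\cos\theta)$, which is a real polynomial of degree at most $d$. The resulting entry $V_{12}=g$ is real, so the reversed sequence produces the same first row. By uniqueness, $\Psi$ is symmetric. This proves surjectivity. Injectivity follows from \eqref{eq:V} and the uniqueness in the claim.
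\end{proof}

\section{Comparison with the original definition of the maximal solution}\label{app:max}

In~\cite{WDL22}, $f$ has degree $d$ and the first row of $U$ is written as $(P,\I Q\sin\theta)$ with $Q$ real. Under the conjugation of Appendix~\ref{app:prelim},
\[
\alpha=\tfrac12\tr\big((I+Z)V\big)=\tfrac12\tr\big((I-X)U'\big)=\Im P-\I Q\sin\theta .
\]
Let $\zeta=e^{\I\theta}$. By \cite[Theorem~4]{WDL22}, the right side equals $c\,\zeta^{-d}\prod_{i=1}^{2d}(1-r_i\zeta)$ with $c>0$. The maximal solution is defined there by taking all the $r_i$ in $\DD$. Then $A(\zeta^2)=c\prod_i(1-r_i\zeta)$ has no zero in $\cD$, and $\prod_k\cos\psi_k=A(0)>0$. After shifts of pairs $\psi_k,\psi_{d-k}$ by $\pi$, which leave $U$ unchanged, these phase factors lie in $\mc C$. They therefore coincide with those of Definition~\ref{def:max}.

\end{document}
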